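# The Complexity of Inverting Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible self-attention is obtained by dividing L2 self-attention by a bound on its Lipschitz constant, about $4\log N$ for $N$ tokens, so that the residual block can be inverted by fixed-point iteration. A preimage still exists when the normalised branch is multiplied by any constant $c$. In this paper, we ask whether it can still be found, and determine the computational threshold in $c$ for a single head. Without a mask, we prove that the block is bijective and the iteration converges for every $c<2$, whereas approximate inversion is PPAD-complete for every $c>2$, even when all weights are multiples of the identity. With arbitrary masks, inversion is PPAD-complete for every $c>1$, even for scalar tokens. With the causal mask, it takes polynomial time for every fixed $c$. The three settings have the same worst-case Lipschitz constant to leading order.

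## 1 Introduction

To invert a function is to recover an input from its output. For a residual function $g(x)=x+F(x)$, the simplest method is to iterate $x\leftarrow y-F(x)$, which converges whenever $F$ is a contraction. For example, $g_1(x)=x-\frac12\tanh x$ can be inverted in this way. The function $g_2(x)=x-2\tanh x$ is not injective, but every $y$ has a preimage, and bisection finds one. In high dimension, the existence of a preimage gives no such algorithm.

In deep learning, contractive branches are the basis of invertible residual networks and residual flows (Behrmann et al., 2019; Chen et al., 2019). Kim et al. (2021) extended this construction to attention. They introduced L2 self-attention with tied queries and keys, proved a Lipschitz bound that grows as $4\log N$, and divided by it. They also found that the division costs expressiveness. Other sufficient conditions for invertibility likewise use Lipschitz bounds (Vuckovic et al., 2021; Zha et al., 2021), and local bounds for dot-product attention have since been refined (Castin et al., 2024; Yudin et al., 2025).

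Less is known outside the contractive regime. Jiang & Haghtalab (2025) use topological arguments to prove that several common modules are surjective. Nikolaou et al. (2026) recover prompts from the hidden states of causal Transformers by searching a finite vocabulary one token at a time. Existing hardness results concern other tasks: inverting ReLU generators (Lei et al., 2019), evaluating attention quickly (Alman & Song, 2023), and certifying it (Ataei, 2026).

This leaves a question that, to our knowledge, has not been asked. Is the normalisation of invertible self-attention needed only for one convergence proof, or does every efficient inversion algorithm need it? Let $c$ be the size of the residual branch in units of $1/(4\log N)$. Our results are as follows.

- Without a mask, the fixed-point iteration converges for $c<2$, for every value matrix and dimension. This doubles the range given by the Lipschitz constant.
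- Without a mask, inversion is PPAD-complete for $c>2$. No polynomial-time algorithm has a larger threshold than the iteration, unless all of PPAD can be solved in polynomial time.
- With arbitrary masks, inversion is PPAD-complete for $c>1$. The constant $4$ of Kim et al. is therefore an exact computational threshold.
- With the causal mask, inversion takes polynomial time for every fixed $c$.

## 2 Inverting Contractive Residual Blocks

Let $X=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm, $\|X\|=\max_i|x_i|$ and $L=\log N$. A *mask* assigns to each $i$ a set $\mathcal A_i\ni i$ of tokens to which it attends. The *causal* mask is $\mathcal A_i=\{1,\dots,i\}$. Define
$$K_{ij}=e^{-|x_i-x_j|^2},\qquad d_i=\sum_{j\in\mathcal A_i}K_{ij},\qquad P_{ij}=\frac{K_{ij}}{d_i}\mathbf 1_{j\in\mathcal A_i},\qquad f_i(X)=\sum_jP_{ij}x_j .$$
Note that $1\le d_i\le N$. The residual block is
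$$g(X)=X+Mf(X),$$
where $M\in\mathbb R^{D\times D}$ acts on each token.

This covers every single-head block of Kim et al. In their row notation the block is $X+PXUU^\top W$, where $U$ is the scaled query matrix and $W=W^VW^O$. It acts on $Z=XU$ as above, with $M^\top=U^\top WU$. A preimage $Z$ of $YU$ gives the preimage $Y-P(Z)ZU^\top W$ of $Y$.

**Definition 2.1.** Fix $c,\gamma>0$. An instance of $\mathrm{Invert}(c)$ consists of a mask, a rational target $Y$, and a rational matrix $M$ promised to satisfy
$$\beta:=\|M\|_2\le\frac{c}{4\log N}.$$
A solution is any $X$ with $\|g(X)-Y\|\le\delta:=N^{-\gamma}$.

All results hold for every fixed $\gamma$. Throughout, $N$ exceeds a constant depending only on the fixed parameters, so that in particular $\beta\le1/4$.

Let $\phi(x)=xe^{x+1}$. For $D=1$, multiplying the normalised branch of Kim et al. by $c$ gives $\beta=c/(4\phi^{-1}(N-1)+1)\sim c/(4L)$. Thus $c=1$ is asymptotically their normalisation. The following estimates come from their analysis.

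**Lemma 2.1.** *For every mask:*

1. *$\sum_jP_{ij}|x_j-x_i|^2\le L-1$. Hence $|f_i-x_i|^2$ and $\sum_jP_{ij}|x_j-f_i|^2$ are also at most $L-1$.*
2. *The Jacobian $J$ of $f$ is given by*
$$(Jv)_i=\sum_jP_{ij}v_j+2\sum_jP_{ij}(x_j-f_i)(x_j-x_i)^\top(v_i-v_j), \tag{1}$$
*and $\|Jv\|\le(4L-3)\|v\|$.*
3. *Each $\log d_i$ is $4\sqrt L$-Lipschitz with respect to $\|\cdot\|$.*

*Proof.* Kim et al. (2021, Lemma F.2 and Appendix G) bound the first sum by $\phi^{-1}(N-1)$, and $\phi(L-1)=(L-1)N\ge N-1$. The other parts follow by differentiation and Cauchy–Schwarz. ∎

The constant $4$ is attained asymptotically, both with the causal mask and with no mask. Put $x_N=0$ and split the other tokens as evenly as possible between $\pm R$, where $R^2=(1-\epsilon)L$. Taking $v_N=1$ and all other $v_j=-1$ gives $(Jv)_N\sim4R^2$.

Preimages of $Y$ are the fixed points of $T(X)=Y-Mf(X)$. Let $X^\circ=(I+M)^{-1}Y$. Since $T(X)-X^\circ=M(X^\circ-f(X))$,
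$$\|T(X)-X^\circ\|\le\beta\big(\|X-X^\circ\|+\sqrt L\big). \tag{2}$$
In particular, every $X$ with residual $O(\delta)$ satisfies
$$\|X-X^\circ\|=O(L^{-1/2}). \tag{3}$$

The class PPAD (Papadimitriou, 1994) has the computation of Nash equilibria among its complete problems (Daskalakis et al., 2009). It contains the problem of finding a point that a Lipschitz self-map of a cube moves by at most a given amount, provided the map has a known Lipschitz bound and can be evaluated to any precision in polynomial time (see also Etessami & Yannakakis, 2010).

**Corollary 2.1.** *For every $c$, the block is surjective and $\mathrm{Invert}(c)$ is in PPAD. For $c\le1$, it can be solved in polynomial time.*

*Proof.* The map $X\mapsto X^\circ-(I+M)^{-1}M(f(X)-X)$ is $O(1)$-Lipschitz and takes values in the cube of half-width $N$ around $X^\circ$. It moves $X$ by $-(I+M)^{-1}(g(X)-Y)$. This gives membership in PPAD, and Brouwer's theorem gives surjectivity. For $c\le1$, $T$ contracts by the factor $1-3/(4L)$. ∎

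Our reductions start from Pure-Circuit. An instance is a circuit, possibly with cycles, in which each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes subject to two kinds of gate:

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 2.1** (Deligkas et al., 2022). *Pure-Circuit is PPAD-complete.*

We may assume that circuits are large, by taking disjoint copies. The targets we construct have efficiently computable real entries. Rounding them within $\delta$ only replaces the tolerance by $2\delta$.

## 3 Inverting Unmasked Self-Attention

### 3.1 The fixed-point iteration converges for $c<2$

Without a mask, $d_iP_{ij}=d_jP_{ji}$, so $P$ is a reversible Markov chain. As is usual for such chains (e.g. Coifman & Lafon, 2006), we weight tokens by their degrees:
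$$\|v\|_{p,X}=\Big(\sum_id_i(X)\,|v_i|^p\Big)^{1/p}.$$
For large fixed $p$, this nearly halves the bound on the Jacobian.

**Theorem 3.1.** *Fix $p\ge2$ and $\epsilon\in(0,1)$. Without a mask, for $N\ge N_0(p,\epsilon)$ and all $D$, $X$ and $v$,*
$$\|J(X)v\|_{p,X}\le2\cdot6^{1/p}(1+3\epsilon)\,L\,\|v\|_{p,X}.$$

*Proof.* See Appendix A. ∎

*High-level intuition for proof.* In the example attaining $4L$, half of the derivative comes from moving the lone token and half from moving the clusters. The clusters barely attend to the lone token, and the weights suppress such one-way influence. The difficulty lies with tokens that attend to each other, which in high dimension can be far apart. We show that mutual attention increases the sensitivity of a logit by a factor of at most about $\sqrt2$. It also reduces the relevant spread of the values from about $2\sqrt L$ to about $\sqrt{2L}$. The two factors cancel.

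**Theorem 3.2.** *Let $c<2$. Without a mask, $g$ is a bijection, and the iteration $X\leftarrow Y-Mf(X)$ converges to $g^{-1}(Y)$ from every starting point. Started at $X^\circ$, it solves $\mathrm{Invert}(c)$ in $O(\log N)$ iterations.*

*Proof.* Let $\Omega=\{X:\|X-X^\circ\|\le L^{-1/2}\}$. By (2),
$$\|T(X)-X^\circ\|\le\tfrac14\|X-X^\circ\|+\tfrac12L^{-1/2}.$$
Hence $T$ preserves $\Omega$, every orbit enters $\Omega$, and all fixed points lie in $\Omega$.

On $\Omega$, Lemma 2.1 gives $e^{-4}\le d_i(X)/d_i(X^\circ)\le e^4$. Since $\Omega$ is convex, Theorem 3.1 shows that the Lipschitz constant of $T$ on $\Omega$, in the fixed norm $\|\cdot\|_{p,X^\circ}$, is at most
$$\lambda=\tfrac c2(6e^8)^{1/p}(1+3\epsilon).$$
Choose $p$ and $\epsilon$, depending only on $c$, so that $\lambda<1$. Banach's theorem gives a unique fixed point and convergence to it.

Finally, $\|v\|\le\|v\|_{p,X^\circ}\le N^{2/p}\|v\|$. The error after $t$ steps from $X^\circ$ is thus at most $N^{2/p}\lambda^t$, and $g$ is $O(1)$-Lipschitz. The same estimates show that inverse-polynomial precision suffices in each step. ∎

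### 3.2 Inversion is PPAD-complete for $c>2$

**Theorem 3.3.** *For every $c>2$, $\mathrm{Invert}(c)$ without a mask is PPAD-complete. This holds even for $M=-\beta I$, with $\beta$ depending only on $c$ and $N$.*

*Summary of Proof.* We place each of $n$ signal tokens between two large clusters, at the distance where the linear part of its equation vanishes. The token then responds to a small force with the cube root of that force. Weak attention between signal tokens supplies the forces. Making the two clusters unequal allows these forces to be directed and of either sign. The resulting system $z_i^3=(Bz)_i+b_i$ encodes Pure-Circuit. The full proof is in Appendix B.

*High-level intuition for proof.* Take $D=1$, $M=-\beta$ and $N$ odd. Let $X^\circ$ have one token at $0$ and the rest split equally between $\pm R$. When $\beta\sim c/(4L)$ with $c>2$, we can fix $a=2\beta R^2>1$ while keeping $R^2\le(1-\epsilon)L$. The map $T$ keeps the clusters within $1/L$ of $\pm R$. It acts on the rescaled position $\tau=2Rx$ of the lone token as
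$$\tau\mapsto a\tanh\tau+o(1).$$
Brouwer's theorem gives one preimage with $\tau>0$ and another with $\tau<0$. The reduction works at the bifurcation $a=1$.

This example has a further implication: injectivity for all admissible weights and tractability of inversion are lost at the same constant. An analogous coincidence of uniqueness and tractability is known for the hard-core model (Weitz, 2006; Sly, 2010).

## 4 The Case with Masking

### 4.1 Arbitrary masks lower the threshold to $c=1$

Masking does not increase the Lipschitz bound, but it destroys reversibility. A large group of tokens can now serve as a cluster for others while each of its members behaves as a lone token. Both halves of the derivative $4L$ can then be used in a feedback loop.

**Theorem 4.1.** *For every $c>1$, $\mathrm{Invert}(c)$ with arbitrary masks is PPAD-complete, even for $D=1$.*

*Proof.* See Appendix C. ∎

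### 4.2 The causal mask allows every constant $c$

With the causal mask we can solve for one token at a time. Each step is still a $D$-dimensional fixed-point problem that need not be contractive. However, Lemma 2.1 bounds the trace of the attention covariance, so only boundedly many directions can expand.

**Theorem 4.2.** *For every fixed $c$, $\mathrm{Invert}(c)$ with the causal mask can be solved in polynomial time.*

*Proof.* See Appendix D. ∎

## 5 Conclusion and Discussion

We have obtained the following picture for one head of L2 self-attention.

| Mask | Worst-case Lipschitz constant of $f$ | Polynomial time | PPAD-complete |
|---|---|---|---|
| Arbitrary | $(4+o(1))\log N$ | $c\le1$ | $c>1$ |
| None | $(4+o(1))\log N$ | $c<2$ | $c>2$ |
| Causal | $(4+o(1))\log N$ | every fixed $c$ | |

In the first two settings, a guarantee of efficient inversion based on the norm of $M$ must therefore pay the factor $\log N$, unless PPAD is tractable.

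These are worst-case results for large $N$, and they do not say that trained models are hard to invert. The exponent in Theorem 4.2 grows quickly with $c$. We have not settled the unmasked case at exactly $c=2$. The thresholds for several heads also remain open, because different heads are reversible with respect to different weights.

## References

Alman, J. and Song, Z. Fast attention requires bounded entries. *NeurIPS*, 2023.

Ataei, M. Conic certification of Transformer attention. arXiv:2611.00585, 2026.

Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D. and Jacobsen, J.-H. Invertible residual networks. *ICML*, 2019.

Castin, V., Ablin, P. and Peyré, G. How smooth is attention? *ICML*, 2024.

Chen, R. T. Q., Behrmann, J., Duvenaud, D. and Jacobsen, J.-H. Residual flows for invertible generative modeling. *NeurIPS*, 2019.

Coifman, R. R. and Lafon, S. Diffusion maps. *Appl. Comput. Harmon. Anal.*, 2006.

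Daskalakis, C., Goldberg, P. W. and Papadimitriou, C. H. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.

Deligkas, A., Fearnley, J., Hollender, A. and Melissourgos, T. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

Etessami, K. and Yannakakis, M. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.

Jiang, H. and Haghtalab, N. On surjectivity of neural networks. arXiv:2508.19445, 2025.

Kim, H., Papamakarios, G. and Mnih, A. The Lipschitz constant of self-attention. *ICML*, 2021.

Lei, Q., Jalal, A., Dhillon, I. S. and Dimakis, A. G. Inverting deep generative models, one layer at a time. *NeurIPS*, 2019.

Nikolaou, G. et al. Language models are injective and hence invertible. *ICLR*, 2026.

Papadimitriou, C. H. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.*, 1994.

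Sly, A. Computational transition at the uniqueness threshold. *FOCS*, 2010.

Vuckovic, J., Baratin, A. and Tachet des Combes, R. On the regularity of attention. arXiv:2102.05628, 2021.

Weinberger, H. F. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.*, 1982.

Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.

Yudin, N. et al. Pay attention to attention distribution: A new local Lipschitz bound for Transformers. arXiv:2507.07814, 2025.

Zha, J., Zhong, Y., Zhang, J., Hartley, R. and Zheng, L. Invertible attention. arXiv:2106.09003, 2021.

# Appendix

Notation introduced in an appendix is local to it.

## A Proof of Theorem 3.1

Write $r_{ij}=|x_i-x_j|$. Both geometric constraints on mutual attention come from the following inequality.

**Lemma A.1.** *For every $y\in\mathbb R^D$, we have $\sum_je^{-2|x_j-y|^2}/d_j\le1$. Consequently $(P^2)_{ik}\le e^{-r_{ik}^2/2}$.*

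*Proof.* Call the sum $S$, and let $\theta_j=e^{-|x_j-y|^2}/d_j$. The Gaussian kernel is positive semi-definite with unit diagonal. Cauchy–Schwarz and $2\theta_j\theta_k\le\theta_j^2+\theta_k^2$ give
$$S^2=\Big(\sum_j\theta_je^{-|x_j-y|^2}\Big)^2\le\sum_{j,k}K_{jk}\theta_j\theta_k\le\sum_jd_j\theta_j^2=S.$$
For the second claim, take $y=(x_i+x_k)/2$. Then $K_{ij}K_{jk}=e^{-r_{ik}^2/2}e^{-2|x_j-y|^2}$, and $d_i\ge1$. ∎

Fix $v$ and write $v_i=|v_i|\hat v_i$ with $|\hat v_i|=1$. Let $\alpha_{ij}=|\hat v_i^\top(x_j-x_i)|$ and $\Lambda=(1+2\epsilon)L$. We write $i\to j$ if all of the following hold:

- (a) $r_{ij}^2\le(1+\epsilon)L$;
- (b) $2\alpha_{ij}^2\le r_{ij}^2+\log(d_j/d_i)+\epsilon L$;
- (c) $\sum_{k:\,r_{ik}^2>2\Lambda}P_{jk}\le N^{-\epsilon}$.

**Lemma A.2.** *For every $i$, we have $\sum_{j:\,i\not\to j}P_{ij}=O(\sqrt L\,N^{-\epsilon})$.*

*Proof.* Since $P_{ij}\le e^{-r_{ij}^2}$, the indices violating (a) have mass at most $N^{-\epsilon}$.

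Suppose (a) holds and (b) fails. One of the points $y_l=x_i+l\hat v_i$, with $l$ an integer and $|l|\le\sqrt\Lambda+1$, satisfies $|x_j-y_l|^2\le r_{ij}^2-\alpha_{ij}^2+\frac14$. Hence
$$P_{ij}\le N^{-\epsilon}\,\frac{e^{-2(r_{ij}^2-\alpha_{ij}^2)}}{d_j}\le e^{1/2}N^{-\epsilon}\sum_l\frac{e^{-2|x_j-y_l|^2}}{d_j}.$$
By Lemma A.1, these indices have mass $O(\sqrt LN^{-\epsilon})$.

Lemma A.1 also gives $\sum_{k:\,r_{ik}^2>2\Lambda}(P^2)_{ik}\le N^{-2\epsilon}$. By Markov's inequality, the indices violating (c) have mass at most $N^{-\epsilon}$. ∎

Put $w_{ij}=\alpha_{ij}\mathbf 1_{i\to j}+\alpha_{ji}\mathbf 1_{j\to i}$. If both arrows hold, adding the two instances of (b) gives $\alpha_{ij}^2+\alpha_{ji}^2\le\Lambda$. Therefore
$$w_{ij}\le\sqrt{2\Lambda},\qquad w_{ij}\le\sqrt\Lambda\ \text{ if }j\not\to i,\qquad w_{ij}=0\ \text{ if }r_{ij}>\sqrt\Lambda. \tag{4}$$

**Lemma A.3.** *Fix $i$ and a unit vector $u$, and let $a_j=u^\top(x_j-f_i)$. Then $\sum_jP_{ij}|a_j|w_{ij}\le\Lambda+1$.*

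*Proof.* Under row $i$ of $P$, the $a_j$ have mean zero and second moment at most $L$. Let
$$\mu=\sum_{a_j>0}P_{ij}a_j=\sum_{a_k<0}P_{ik}|a_k|.$$
If $\mu\le1$, the sum in the lemma is at most $2\sqrt{2\Lambda}\le\Lambda$. Otherwise, write it as
$$\frac1\mu\sum_{a_j>0>a_k}P_{ij}P_{ik}\,a_j|a_k|\,(w_{ij}+w_{ik}). \tag{5}$$
Call $(j,k)$ *good* if $r_{ij},r_{ik}\le\sqrt\Lambda$ and, whenever $j\to i$ or $k\to i$, also $r_{jk}\le\sqrt{2\Lambda}$. By the tail bound for (a), and by (c), the other pairs have product mass at most $4N^{-\epsilon}$. By Cauchy–Schwarz, they contribute $O(L^{3/2}N^{-\epsilon/2})\le1$ to (5).

For a good pair,
$$(a_j-a_k)(w_{ij}+w_{ik})\le4\Lambda.$$
Indeed, if neither $j\to i$ nor $k\to i$, both factors are at most $2\sqrt\Lambda$. Otherwise they are at most $\sqrt{2\Lambda}$ and $2\sqrt{2\Lambda}$ respectively. Since $a_j|a_k|\le(a_j-a_k)^2/4$, the good pairs contribute at most
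$$\frac\Lambda\mu\sum_{a_j>0>a_k}P_{ij}P_{ik}(a_j-a_k)\le\Lambda.\qquad∎$$

We now bound (1). Let $u_i$ be a unit vector in the direction of its second sum. Put $a_{ij}=u_i^\top(x_j-f_i)$ and $e_{ij}=r_{ij}|v_i|\mathbf 1_{i\not\to j}$. Then
$$|(Jv)_i|\le\sum_jP_{ij}|v_j|+2G_i+2H_i,$$
where
$$G_i=\sum_jP_{ij}|a_{ij}|w_{ij}\max(|v_i|,|v_j|),\qquad H_i=\sum_jP_{ij}|a_{ij}|(e_{ij}+e_{ji}).$$
By Jensen's inequality and the symmetry of $K$, the first term has weighted norm at most $\|v\|_{p,X}$.

Let $\Gamma=\Lambda+1$. By (4) and $|f_i-x_i|\le\sqrt\Lambda$, we have $|a_{ij}|w_{ij}\le3\Gamma$. Hölder's inequality and Lemma A.3 give
$$G_i^p\le\Gamma^{p-1}\cdot3\Gamma\sum_jP_{ij}\big(|v_i|^p+|v_j|^p\big).$$
Multiplying by $d_i$ and summing yields $\|G\|_{p,X}\le6^{1/p}\Gamma\|v\|_{p,X}$.

Since $p\ge2$, we have $H_i^p\le L^{p/2}\sum_jP_{ij}(e_{ij}+e_{ji})^p$. Using symmetry again,
$$\|H\|_{p,X}^p\le(2\sqrt L)^p\sum_id_i|v_i|^p\sum_{j:\,i\not\to j}P_{ij}r_{ij}^p .$$
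The inner sum is $O(L^{(p+1)/2}N^{-\epsilon})$. This follows from Lemma A.2 for $r_{ij}^2\le2L$, and from $P_{ij}\le e^{-r_{ij}^2}$ otherwise. Hence $\|H\|_{p,X}=o(1)\|v\|_{p,X}$, uniformly in $D$, $X$ and $v$.

The operator norm of $J$ is therefore at most $1+2\cdot6^{1/p}(\Lambda+1)+o(1)$, which proves the theorem. ∎

## B Proof of Theorem 3.3

Membership in PPAD is Corollary 2.1, so we prove hardness.

### B.1 Cubic systems are hard

**Lemma B.1.** *The following problem is PPAD-hard. Given $b\in[-3,3]^n$ and $B\in\mathbb Z^{n\times n}$ with zero diagonal, zero column sums and absolute row sums at most $4$, find $z$ with $|z_i^3-(Bz)_i-b_i|\le0.01$ for all $i$.*

*Proof.* For each node $w$ of a Pure-Circuit instance, introduce variables $z_w,z_w'$ with equations $z_w^3=z_w'$ and $(z_w')^3=\ell_w$. If $w$ is the NOR of $u$ and $v$, let $\ell_w=-2z_u-2z_v-\frac52$. For the two outputs of a PURIFY gate with input $u$, use $4z_u+2$ and $4z_u-2$.

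In a solution, $S=\max_w|z_w|$ satisfies $(S^3-0.01)^3\le4S+2.51$, so $S<\frac32$. Read $z_w\ge1$ as $1$, $z_w\le-1$ as $0$, and anything else as $\bot$. Then $\ell_w\ge\frac32$ forces the value $1$, and $\ell_w\le-\frac32$ forces the value $0$.

For NOR, two inputs $0$ give $\ell_w\ge\frac32$, while an input $1$ gives $\ell_w\le-2+3-\frac52=-\frac32$. For PURIFY, one of $4z_u\pm2$ has modulus at least $2$. If $|z_u|\ge1$, both do, and both have the sign of $z_u$. So all gates are satisfied.

Finally, for each equation add a new variable whose cube must equal the negative of that equation's right-hand side. This makes the column sums zero. ∎

### B.2 The construction

Given $(B,b)$, set
$$\omega=n^{-30},\qquad m=n^k,\qquad N=n(3m+1),\qquad D=2n,\qquad A=-B/n^2,$$
where $k$ is an integer constant chosen below. The notation $\tilde O$ hides powers of $L=\Theta(\log n)$. Let $M=-\beta I$, with $\beta\le c/(4L)$ rational and $\beta\sim c/(4L)$. Define $R,s,r,\rho>0$ by
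$$s=\frac{\log2}{4R},\qquad 2\beta R^2+\beta\omega(1+4s^2-4R^2)=1, \tag{6}$$
$$e^{-2r^2}=\frac1{n-1},\qquad 2\sqrt2\,m\,e^{-R^2-\rho^2-s^2}=\frac1\omega. \tag{7}$$
Equation (6) is quadratic in $R^2$, and we take the root with $2\beta R^2=1+O(\omega)$. Then
$$R^2\sim\tfrac2c(k+1)\log n,\qquad \rho^2=\big(k-\tfrac2c(k+1)-30+o(1)\big)\log n.$$
Because $c>2$, we can fix $k$ so large that $\rho$ exists and
$$\max\{\delta,\ ne^{-R^2},\ e^{-2r\rho}\}\le\omega^2. \tag{8}$$

Let $e_1,\dots,e_n,e_1',\dots,e_n'$ be the standard basis of $\mathbb R^D$, and put
$$p_i=re_i'+\sum_jA_{ij}e_j,\qquad q_i=p_i+\rho e_i'+se_i,\qquad\kappa_{ij}=e^{-|p_i-p_j|^2}.$$
Token $i\le n$ is a *signal token* with nominal position $p_i$. It has its own two *clusters*: $2m$ tokens with nominal position $q_i+Re_i$, and $m$ tokens with nominal position $q_i-Re_i$.

A cluster token with nominal position $q$ has target $(1-\beta)q$. Signal token $i$ has target $y_i=p_i-\beta q_i+\eta_ie_i$, where
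$$\sigma^2=\frac{6\beta\omega s}{n^2(n-1)},\qquad\eta_i=\frac{\sigma^3b_i}{6R}-\beta\omega\sum_{j\le n}\kappa_{ij}(A_{ji}-s). \tag{9}$$
We have $\kappa_{ii}=1$ and $\kappa_{ij}=(1+O(n^{-4}))/(n-1)$ for $j\ne i$. In particular, $\eta_i=\tilde O(\omega)$.

### B.3 Every approximate preimage solves the cubic system

Suppose $\|g(X)-Y\|\le2\delta$. By (3), every token is within $O(L^{-1/2})$ of its nominal position. All nominal positions have norm $O(\sqrt L)$. Hence every $K_{ij}$ is within a constant factor of its nominal value.

**The clusters stay in place.** The nominal position $q$ of a cluster has squared distance at least $R^2-O(1)$ from every other nominal position. Each of its tokens therefore gives attention $O(Ne^{-R^2}/m)=O(\omega^2)$ to tokens outside the cluster. Its equation is $x_j-q=\beta(f_j-q)+O(\delta)$. So the largest displacement $\Delta$ in the cluster satisfies $\Delta\le\beta\Delta+\tilde O(\omega^2)$, which gives $\Delta=\tilde O(\omega^2)$.

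**The equation of a signal token.** Let $t_i=e_i^\top(x_i-p_i)$ and $\tau_i=2Rt_i=O(1)$. We have
$$|q_i\pm Re_i-x_i|^2=|q_i-x_i|^2+R^2\pm(2Rs-\tau_i),\qquad e^{2Rs}=\sqrt2.$$
Up to a relative error $\tilde O(\omega^2)$ in the weight and an additive error $\tilde O(\omega^2)$ in the mean, the token's own clusters thus have total kernel weight and weighted mean
$$W_i=\omega^{-1}e^{|q_i-p_i|^2-|q_i-x_i|^2}\cosh\tau_i=\Theta(\omega^{-1}),\qquad\bar x_i=q_i+R\tanh(\tau_i)\,e_i.$$
Every other cluster lies at squared distance $r^2+(r+\rho)^2+R^2+O(1)$. By (7) and (8), those clusters have total weight $O(e^{-2r\rho}/\omega)=O(\omega)$. The signal tokens have total weight $O(1)$. Therefore
$$x_i-p_i=(\beta R\tanh\tau_i+\eta_i)e_i+\frac\beta{W_i}\sum_{j\le n}K_{ij}(x_j-\bar x_i)+\tilde O(\omega^2). \tag{10}$$
It follows that $x_i=p_i+t_ie_i+\tilde O(\omega)$ and $\tau_i-\tanh\tau_i=\tilde O(\omega)$. In particular, $\tau_i=\tilde O(\omega^{1/3})$.

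**Linearising the interaction.** Up to errors $\tilde O(\omega^{2/3})$,
$$\frac1{\omega W_i}=1-2st_i,\qquad\frac{K_{ij}}{\kappa_{ij}}=1+2A_{ji}t_i+2A_{ij}t_j,$$
$$e_i^\top(x_j-\bar x_i)=A_{ji}-s+(\mathbf 1_{j=i}-2R^2)t_i .$$
To the same accuracy, $(\omega W_i)^{-1}\sum_{j\le n}K_{ij}e_i^\top(x_j-\bar x_i)$ equals
$$\sum_j\kappa_{ij}(A_{ji}-s)+\Big[1+2\sum_j\kappa_{ij}\big((A_{ji}-s)^2-R^2\big)\Big]t_i+2\sum_j\kappa_{ij}(A_{ji}-s)A_{ij}t_j .$$
Since $A$ has zero diagonal and zero column sums, the bracket is $1+4s^2-4R^2+\tilde O(n^{-4})$. The last term is
$$\frac{2s}{n^2(n-1)}(Bt)_i+O(n^{-5}\|t\|_\infty).$$

Now take the $e_i$-component of (10) and multiply by $2R$. By (6) and (9),
$$2\beta R^2(\tau_i-\tanh\tau_i)=\frac{\sigma^2}3(B\tau)_i+\frac{\sigma^3}3b_i+\tilde O\big(n^{-34}\|\tau\|_\infty+n^{-50}\big).$$
The left side is $(1+o(1))\tau_i^3/3$. Up to logarithmic factors, $\sigma^2$ is $n^{-33}$ and $\sigma^3$ is $n^{-49.5}$. Hence $z=\tau/\sigma$ satisfies, uniformly in $i$,
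$$(1+o(1))z_i^3=(Bz)_i+b_i+o(1+\|z\|_\infty).$$
Applying this to a coordinate of largest modulus gives $\|z\|_\infty=O(1)$. Thus $z_i^3=(Bz)_i+b_i+o(1)$, and a rational approximation of $z$ solves the instance of Lemma B.1. Both the construction and the decoding take polynomial time. ∎

## C Proof of Theorem 4.1

Again only hardness is needed. Fix a rational $a$ with $\frac12<a<\min(1,c/2)$. Let $M=-\beta$, with $\beta\le c/(4L)$ rational and $\beta\sim c/(4L)$, and let $R^2=a/(2\beta)\sim(2a/c)L$.

We use $n$ *groups* of $m=n^k$ tokens each, where $n$ is proportional to the size of the circuit. Since $2a/c<1$, we can fix $k$ so that $me^{-R^2}\to\infty$.

### C.1 The equations of the groups

Each group $v$ has a bounded *site* $s_v\in\frac12\mathbb Z$, and its tokens have target $(1-\beta)Rs_v$. In an *anchor* group, tokens attend only to themselves.

Every other group has a spacing $\varrho\in\{\frac12,1\}$, a bounded bias $b_v$, and two parent groups $v^\pm$ at sites $s_v\pm\varrho$. Each of its tokens attends to itself and to fixed subsets $S_v^\pm\subseteq v^\pm$. The larger subset has size $m$, and $|S_v^-|/|S_v^+|=e^{2\varrho b_v}+o(1)$. Unless stated otherwise, $\varrho=1$ and $b_v=0$.

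Let $X$ have residual at most $2\delta$. For $i\in v$, put $\tau_i=2R(x_i-Rs_v)$, which is $O(1)$ by (3). Anchors have $\tau_i=o(1)$. In any other group, for $l\in S_v^\pm$,
$$K_{il}=\exp\big(-\varrho^2R^2\pm\varrho(\tau_i-\tau_l)+o(1)\big).$$
The token's own weight is negligible, so its equation becomes
$$\tau_i=a\varrho\tanh\big(\varrho(\tau_i-\mu_v)\big)+o(1),\qquad\mu_v=\frac1{2\varrho}\log\frac{\sum_{l\in S_v^-}e^{\varrho\tau_l}}{\sum_{l\in S_v^+}e^{-\varrho\tau_l}}.$$
Since $a\varrho^2<1$, the map $h\mapsto a\varrho\tanh(\varrho(h+\mu))$ is a contraction. Its fixed point $h_\varrho(\mu)$ is odd, strictly increasing and Lipschitz in $\mu$. All tokens of $v$ therefore share a value $\tau_v$ up to $o(1)$, and uniformly over groups,
$$\tau_v=-h_\varrho(\mu_v)+o(1),\qquad\mu_v=\tfrac12(\tau_{v^-}+\tau_{v^+})+b_v+o(1). \tag{11}$$

The function $h=h_1$ has inverse $y\mapsto\operatorname{artanh}(y/a)-y$. So it is bounded by $a$ and strictly concave on $[0,\infty)$, with $h'(0)=a/(1-a)>1$. It has a unique positive fixed point $\theta$, which attracts every positive starting point.

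### C.2 An amplifier

The next lemma uses the standard subsolution argument for spreading in monotone recursions (cf. Weinberger, 1982).

**Lemma C.1.** *For every $\eta>0$ there is an acyclic network of boundedly many groups, with an input at site $0$ and outputs at sites $\pm1$, with the following properties. Both outputs always have modulus at most $1.1\theta$. If the input has modulus at least $\eta$, both outputs have the opposite sign to it and modulus at least $0.9\theta$.*

*Proof.* Layer $0$ is the input. Layer $\ell$ has groups at sites $-\ell,-\ell+2,\dots,\ell$. Their parents are in layer $\ell-1$, with anchors in place of missing parents. The depth will be an odd constant, so the errors in (11) accumulate to $o(1)$ and we may analyse the exact recursion.

Let $u_\ell(j)$ be $(-1)^\ell$ times the value at site $j$ in layer $\ell$, and zero where that layer has no group. Then
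$$u_{\ell+1}(j)=h\Big(\frac{u_\ell(j-1)+u_\ell(j+1)}2\Big).$$
Hence $|u_\ell|$ is bounded by the $(\ell-1)$st iterate of $h$ at $a$, which tends to $\theta$.

By oddness, it remains to treat $u_0(0)\ge\eta$. For a large integer $q$, let $\lambda=\cos(\pi/(2q))$. Let $\varphi(j)=\cos(\pi j/(2q))$ for $|j|\le q$, and $\varphi(j)=0$ otherwise. Then $\varphi(j-1)+\varphi(j+1)\ge2\lambda\varphi(j)$.

On sites with the parity of $q$, we have $u_q\ge\epsilon_q\varphi$ for some $\epsilon_q>0$ depending only on $a$, $\eta$ and $q$. Concavity gives $h(t\varphi)\ge h(t)\varphi$ for $t\ge0$. By induction, $u_\ell\ge\epsilon_\ell\varphi$ on sites with the parity of $\ell\ge q$, where $\epsilon_{\ell+1}=h(\lambda\epsilon_\ell)$.

For large $q$, the sequence $\epsilon_\ell$ converges to the positive fixed point of $t\mapsto h(\lambda t)$. As $q\to\infty$, this fixed point tends to $\theta$ and $\varphi(\pm1)\to1$. Choose $q$, and then an odd depth $\ell$, so that $u_\ell(\pm1)\ge0.95\theta$ and the upper bound is at most $1.05\theta$. ∎

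### C.3 The gates

An *inverter* passes a value from site $0$ through groups at sites $\frac12$, $1$ and $0$. These have spacings $\frac12$, $\frac12$ and $1$, and each has an anchor as its other parent. By (11), the inverter applies a fixed odd, strictly decreasing function, up to $o(1)$.

For each node of the circuit, use a *gate group* at site $0$, followed by an inverter if the node is the output of a NOR gate, and then by an amplifier. Assign the node the value $1$ if both amplifier outputs are at least $0.9\theta$, the value $0$ if both are at most $-0.9\theta$, and $\bot$ otherwise.

Choose $\eta$ so small that $|\mu|\ge\theta/4$ at the gate group gives the amplifier an input of modulus at least $\eta$. The node's value is then in $\{0,1\}$. Its outputs have the sign of $\mu$ without the inverter, and the opposite sign with it.

For a NOR gate with inputs $u,v$, the parents of the gate group are the output of $u$ at site $-1$ and the output of $v$ at site $1$. The bias is $\theta/2$. Two inputs $0$ give $\mu\le-0.4\theta+o(1)$, and an input $1$ gives $\mu\ge0.4\theta+o(1)$. So the gate is satisfied.

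For a PURIFY gate with input $u$, both gate groups have the two outputs of $u$ as parents. Their biases are $\theta/2$ and $-\theta/2$. One of them always has $|\mu|\ge\theta/2-o(1)$. If $u$ has a value in $\{0,1\}$, both have the corresponding sign and $|\mu|\ge0.4\theta-o(1)$.

Every approximate preimage thus yields a solution of Pure-Circuit. ∎

## D Proof of Theorem 4.2

Suppose $x_1,\dots,x_{i-1}$ have been chosen. Later choices do not change their residuals, so it suffices to find $x_i$ with residual at most $\delta$.

Let $S(x)=f_i-x$, viewed as a function of $x=x_i$. Put
$$Q=(I+M)^{-1}M,\qquad x(w)=x_i^\circ-Qw,\qquad\Psi(w)=S(x(w)).$$
The residual at $x(w)$ is $M(\Psi(w)-w)$. Since $|\Psi|\le\sqrt L$, Brouwer's theorem gives a fixed point $w^*$ of $\Psi$ with $|w^*|\le\sqrt L$.

By (1), the Jacobian of $S$ is $2C-(1-P_{ii})I$, where $C$ is the covariance of the tokens under row $i$ of $P$. Since $\|C\|_2\le L$ and $\|Q\|_2\le c/(2L)$, the map $\Psi$ is $O(1)$-Lipschitz.

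**One matrix controls all the covariances.** Let $P_{ij}^\circ$ be the attention weights at $x=x_i^\circ$, and let
$$\Sigma=\sum_{j<i}P_{ij}^\circ(x_j-x_i^\circ)(x_j-x_i^\circ)^\top,\qquad\operatorname{Tr}\Sigma\le L.$$
For $|w|\le2\sqrt L$, we have $|x(w)-x_i^\circ|\le c/\sqrt L$. If $|x_j-x_i^\circ|\le2\sqrt L$, then $K_{ij}$ and $1/d_i$ each grow by a factor of at most $e^{4c}$ on moving from $x_i^\circ$ to $x(w)$. So $P_{ij}\le e^{8c}P_{ij}^\circ$. The remaining tokens have $|x_j-x(w)|^2\ge2L$ and contribute $o(1)$ to the second moment. Thus, for unit vectors $u$,
$$u^\top Cu\le\sum_{j<i}P_{ij}\big(u^\top(x_j-x(w))\big)^2\le2e^{8c}\,u^\top\Sigma u+1.$$

**Searching the expanding directions.** By the trace bound, an approximate eigendecomposition of $\Sigma$ yields a subspace $E$ of dimension $O(1/\epsilon)$ with $u^\top\Sigma u\le\epsilon L$ for all unit $u\perp E$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Then
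$$\|\Pi C\|_2\le\|\Pi C\Pi\|_2^{1/2}\|C\|_2^{1/2}\le\sqrt{(2e^{8c}\epsilon L+1)L}.$$
For a small constant $\epsilon=\epsilon(c)$, the map $\Pi\Psi$ is therefore $\frac12$-Lipschitz on $|w|\le2\sqrt L$.

For each $\xi\in E$ with $|\xi|\le\sqrt L$, the map $\zeta\mapsto\Pi\Psi(\xi+\zeta)$ is a contraction of the ball of radius $\sqrt L$ in $E^\perp$. Its fixed point $\zeta(\xi)$ is $1$-Lipschitz in $\xi$, and can be computed within $\delta$ in $O(\log N)$ iterations. Moreover, $w^*=\xi^*+\zeta(\xi^*)$, where $\xi^*$ is the projection of $w^*$ onto $E$.

Enumerate a $\delta$-net of these $\xi$. It has $(\sqrt L/\delta)^{O(1/\epsilon)}$ points, which is polynomial in $N$. The point nearest to $\xi^*$ gives a candidate $w$ with $|\Psi(w)-w|=O(\delta)$, and hence a residual $O(\beta\delta)=o(\delta)$. We evaluate the residuals to precision $o(\delta)$, keep the best candidate, and round $x(w)$ to $O(\log(ND))$ binary places. Repeating this for $i=1,\dots,N$ proves the theorem. ∎
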